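# Topology and Dimension of Reachable Sets of Lipschitz Differential Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sets reachable from one point by a Lipschitz differential inclusion with compact convex values. Unless it is a point, such a set is a Hausdorff limit of arcs that it contains, and it is locally an arc wherever it is locally one-dimensional. We determine all pairs of topological and Hausdorff dimensions that occur. If no first-order approximation to the set contains a plane, the set is a point, an arc, or a simple closed curve. In three or more dimensions it can have interior although every first-order approximation lies in a plane.

**Key Words.** Differential inclusion, Reachable set, Variational inclusion, Lipschitz feedback, Hausdorff dimension.

**AMS Classification.** 34A60, 93B03, 49K21.

## 1. Introduction

Let \(R(t)\subseteq\mathbb R^n\) be the reachable set at time \(t\) of

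\[
(D)\qquad x'(t)\in F(t,x(t))\quad\text{a.e. }t\in[0,T],\qquad x(0)\in C_0,
\]

where \(F\) has compact convex values and is Lipschitzian in \(x\). Zheng [12] derives necessary conditions for minimizing an endpoint cost subject to \((D)\) and \(x(T)\in C_1\) by viewing this as a finite-dimensional problem on \(R(T)\cap C_1\). The optimality theorem used there treats \(R(T)\) as an arbitrary closed set. The dynamics enter through one-sided estimates. For instance, the reachable set \(r_1(T)\) of the variational inclusion along a trajectory is tangent to \(R(T)\). We ask how arbitrary \(R(T)\) really is when \(C_0\) is a point, and whether the sets \(r_1(T)\), taken along all trajectories, also bound it from above.

The solution set of \((D)\) from a point is an absolute retract [2], so \(R(T)\) is a locally connected continuum. Finer descriptions use further assumptions, such as analyticity [10] or nondegenerate velocity sets [3]. The corresponding question for differential equations that are only continuous was studied by Pugh [9]. There a triod (three segments with a common end) can be reached from a point. For general maps, a bound on the derivative's rank says little about the image: Kaufman [7] mapped a cube onto a square by a \(C^1\) map of rank at most one. We show that neither phenomenon occurs for \((D)\), and that Kaufman's reappears at rank two.

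We begin by proving that finitely many trajectories with distinct initial points can be replaced by solutions of a single Lipschitz feedback, up to a permutation and a small error in the endpoints. It follows that a nondegenerate set reachable from a point contains arbitrarily dense arcs. Thus four discs joined by seven segments as in Königsberg do not form such a set. Next we prove that such a set is locally an arc wherever it is locally one-dimensional, and that this happens exactly where no \(r_1(T)\) contains a plane. We then show that its topological and Hausdorff dimensions form one of the pairs

\[
(0,0),\qquad(1,1),\qquad(j,d)\quad\text{with }2\le j\le d\le n,
\]

and that all these pairs occur. The last section applies our examples, which are \(C^1\) in the state, to the constraint qualification of [12].

## 2. Background Material

We write \(B\) for the open unit ball and \(B(a,\rho)=a+\rho B\), and use the following notions.

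- The derivative cone \(D_S(\xi)\) consists of the vectors \(y\) with \(d(\xi+hy,S)=o(h)\) as \(h\downarrow0\).

- For a trajectory \(x\) of \((D)\), the first-order approximation \(r_1(T)\) is the set of endpoints of absolutely continuous functions \(y\) satisfying
\[
(y(t),y'(t))\in D_{\operatorname{gph}F(t,\cdot)}(x(t),x'(t))\ \text{ a.e.},\qquad y(0)\in D_{C_0}(x(0)).
\]

- An *arc* is a continuous injective map of a nondegenerate compact interval, or the image of such a map. (The word has a different meaning in [12].) A *plane* is a two-dimensional linear subspace.

- A subset of \(S\) is *\(\varepsilon\)-dense* if every point of \(S\) is within \(\varepsilon\) of it.

- Topological dimension, Hausdorff dimension, and Hausdorff measure are denoted by \(\dim\), \(\dim_H\), and \(\mathcal H^j\).

We need the following facts from [6] about subsets of \(\mathbb R^n\). If \(\mathcal H^{j+1}(X)=0\), then \(\dim X\le j\); hence \(\dim X\le\dim_HX\). A countable union of closed sets of dimension at most \(j\) has dimension at most \(j\), and \(\dim(\mathbb R\times X)\le1+\dim X\). If \(X\) is compact and \(\dim X\le1\), every continuous map \(X\to\mathbb R^2\) is a uniform limit of continuous maps that omit \(0\).

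The next lemma is a familiar use of Stokes' theorem for maps of rank one (compare [11]).

**Lemma 1.** *Let \(E\) be a Lipschitzian map of a rectangle \(P\subset\mathbb R^2\) into \(\mathbb R^n\), with \(\operatorname{rank}DE\le1\) almost everywhere. If \(E\) is injective on one side of \(P\), the image of that side lies in the union of the images of the other three.*

**Proof.** Stokes' formula holds for Lipschitzian maps by mollification, so \(\int_{\partial P}E^*\omega=\int_PE^*d\omega=0\) for each smooth one-form \(\omega\). Let \(\alpha\) be the restriction of \(E\) to the given side. Suppose an open ball \(U\) meets \(\alpha\) but not the images of the other sides. Then \(\int\chi(\alpha)\alpha'=0\) for all smooth \(\chi\) supported in \(U\), hence for all continuous ones. By injectivity, \(\chi\circ\alpha\) can be any continuous function with compact support in \(\alpha^{-1}(U)\). So \(\alpha'=0\) almost everywhere on this open set, contrary to injectivity. \(\square\)

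## 3. Hypotheses

Throughout, \(C_0\) is nonempty and compact, and \(F\) satisfies the following conditions.

(H1) The values of \(F\) on \([0,T]\times\mathbb R^n\) are nonempty, compact, and convex. For some integrable \(k\) and all \(t,x,y\),
\[
F(t,x)\subseteq k(t)\operatorname{cl}B,\qquad F(t,y)\subseteq F(t,x)+k(t)|y-x|\operatorname{cl}B.
\]

(H2) For each \(x\), the multifunction \(F(\cdot,x)\) is measurable.

These are the first two hypotheses of [12], imposed on the whole space. They imply that the trajectories of \((D)\) form a compact set in the uniform norm [4, Theorem 3.1.7]. They also imply Frankowska's inclusion ([1, Chapter 10], [12, Theorem 3])
\[
r_1(T)\subseteq D_{R(T)}(x(T)).\tag{1}
\]

**Remark.** We may enlarge \(k\) so that \(k\ge1\), and take \(\int_0^tk\) as a new time variable. This changes neither \(R(T)\) nor \(r_1(T)\). In the arguments of Sections 3–5 we therefore assume \(k\equiv1\).

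**Definition.** A *feedback with constant \(L\)* is a selection \(f(t,x)\in F(t,x)\) that is measurable in \(t\) and \(Lk(t)\)-Lipschitzian in \(x\). Solutions of \(x'=f(t,x)\) are said to *follow* \(f\). Their flow from time \(s\) to time \(t\) is denoted by \(\Phi^f_{s,t}\).

Feedbacks have three properties that we use repeatedly.

(F1) Every trajectory of \(F\) follows a feedback with constant \(L_0=L_0(n)\). Indeed, the parametrization theorem [1, Chapter 9] gives \(F(t,x)=f(t,x,\operatorname{cl}B)\), with \(f\) measurable in \(t\), continuous in the control, and \(L_0k(t)\)-Lipschitzian in \(x\). Filippov's lemma then supplies a measurable control.

(F2) Convex combinations and concatenations in time of feedbacks are feedbacks. The map \(\Phi^f_{s,t}\) is a bi-Lipschitz homeomorphism of \(\mathbb R^n\) with constant \(e^{L|t-s|}\). The difference \(\Phi^f_{s,t}-\mathrm{id}\) is bounded by \(|t-s|\) and has Lipschitz constant at most \(e^{L|t-s|}-1\). For \(s\le t\) we have \(\Phi^f_{s,t}R(s)\subseteq R(t)\).

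(F3) Call trajectories \(x_1,\dots,x_N\) *disjoint* if no two take the same value at the same time. Disjoint trajectories follow a common feedback. If \(x_i\) follows \(f_i\) and their mutual distances exceed \(2\rho\), take
\[
f(t,x)=f_1(t,x)+\sum_i\big(1-|x-x_i(t)|/\rho\big)_+\big(f_i(t,x)-f_1(t,x)\big).
\]

For feedbacks \(f,g\) and \(0\le\lambda\le1\) we write \(f^\lambda=(1-\lambda)f+\lambda g\).

**Lemma 2.** *Let \(x_0,x_1\) follow feedbacks \(f,g\) with constant \(L\) on \([s,t]\), and let \(d=\|x_1-x_0\|_\infty\). The following hold with \(C=C(L,T)\).*

(a) *If \(x\) follows \(f^\lambda\), then \(\|x-x_0\|_\infty\le C(|x(s)-x_0(s)|+d)\).*

(b) *If \(x_0(s)=x_1(s)\) and \(x_\lambda\) follows \(f^\lambda\) from this point, then*
\[
|x_\lambda(t)-x_\mu(t)-(\lambda-\mu)(x_1(t)-x_0(t))|\le C(t-s)\,d\,|\lambda-\mu|.
\]

**Proof.** The function \(z=(1-\lambda)x_0+\lambda x_1\) satisfies \(|z'-f^\lambda(\cdot,z)|\le Ld\). Gronwall's inequality gives (a). For (b), put \(w=x_\lambda-x_\mu-(\lambda-\mu)(x_1-x_0)\). Omitting the time argument, we have
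\[
w'=f^\lambda(x_\lambda)-f^\lambda(x_\mu)+(\lambda-\mu)\big[g(x_\mu)-g(x_1)-f(x_\mu)+f(x_0)\big].
\]
By (a), \(|w'|\le L|w|+C'd|\lambda-\mu|\). Apply Gronwall's inequality again. \(\square\)

Suppose now that \(C_0\) is a point and \(R(T)\) is not. Lemma 2 shows that each \(R(t)\) is path connected. The function \(\Delta(t)=\operatorname{diam}R(t)\) is continuous, and \(\Delta(s)\le e^{L_0T}\Delta(t)\) for \(s\le t\) by (F2). So \(\Delta\) vanishes exactly on an interval \([0,t_0]\) with \(t_0<T\).

For \(s>t_0\) choose trajectories with \(x_1(s)-x_0(s)=\Delta(s)e_s\), where \(|e_s|=1\). Interpolate between their feedbacks with constant \(L_0\), and set
\[
\gamma_s(\sigma)=x_\sigma(s)\in R(s),\qquad0\le\sigma\le1.
\]
Lemma 2(b) on \([t_0,s]\), together with (F2), gives \(t_1\in(t_0,T)\) with the following property. If \(t_0<s\le t\le t_1\) and \(f\) has constant \(L_0\), then \(\alpha=\Phi^f_{s,t}\gamma_s\) satisfies
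\[
|\alpha(\sigma)-\alpha(\sigma')-(\sigma-\sigma')\Delta(s)e_s|\le\tfrac14\Delta(s)|\sigma-\sigma'|.\tag{2}
\]
Thus \(\alpha\) is a bi-Lipschitz arc, and is the graph of a \(\frac13\)-Lipschitzian function over an interval of the axis \(\mathbb Re_s\). This applies in particular to \(\gamma_s\).

## 4. Approximation of the Reachable Set by One Flow

The next result holds without any controllability assumption. The idea of moving indistinguishable points along disjoint paths, and extending their velocities to a vector field, appears in [5] for velocities that are unrestricted in a region.

**Theorem 1.** *Let \(x_1,\dots,x_N\) be trajectories of \(F\) on \([s,T]\) with distinct initial points, and let \(\varepsilon>0\). There are a feedback \(f\) and a permutation \(\pi\) such that*
\[
|\Phi^f_{s,T}(x_i(s))-x_{\pi(i)}(T)|<\varepsilon,\qquad i=1,\dots,N.
\]

**Proof.** The case \(N=1\) is (F1). By induction we may assume that \(x_1,\dots,x_{N-1}\) follow one feedback \(f\). Let \(x_N\) follow \(g\). By (F3), it suffices to find disjoint trajectories with the given initial points whose endpoints, in some order, are arbitrarily near the given ones.

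*Step 1: making the meetings transversal.* Let \(\mathcal L\) be the set of times in \((s,T)\) that are Lebesgue points of \(f(\cdot,x)\) and \(g(\cdot,x)\) for every \(x\). It has full measure, since by the Lipschitz condition it is enough to test a countable dense set of points \(x\). At a time in \(\mathcal L\), every solution of \(f\) or \(g\) is differentiable and satisfies its equation.

The curve \(c(t)=\Phi^f_{t,s}(x_N(t))\) is Lipschitzian. The solution \(x\) of \(f\) with \(x(s)=q\) meets \(x_N\) exactly at the times in \(c^{-1}(q)\). Call \(q\) *good* if \(c^{-1}(q)\) is a finite subset of \(\mathcal L\) on which \(c'\) exists and is nonzero. By the area formula for curves, \(\mathcal H^1\)-almost every \(q\) is good. For good \(q\) we have \(x'\ne x_N'\) at each meeting, because
\[
|x_N(t)-x(t)|\ge e^{-LT}|c(t)-q|.
\]

Suppose \(x_i(s)\) is not good for some \(i<N\). Then \(x_i\) meets \(x_N\), for the first time at some \(\tau>s\). By uniqueness, \(x_i\) does not follow \(g\) on \([s,\tau]\). So there is \(\theta\in\mathcal L\cap(s,\tau)\) with \(f(\theta,x_i(\theta))\ne g(\theta,x_i(\theta))\).

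Let \(x_i^h\) start at \(x_i(s)\), follow \(g\) on \([\theta,\theta+h]\), and follow \(f\) at other times. After \(\theta+h\) it agrees with the solution of \(f\) issuing from some point \(q(h)\) at time \(s\). The function \(q\) is continuous, and \(q(h)\ne q(0)\) for small \(h>0\). Hence \(\mathcal H^1(q([0,h_0]))>0\) for all small \(h_0>0\), and \(q(h)\) is good for arbitrarily small \(h\). For small \(h\), the trajectory \(x_i^h\) is uniformly near \(x_i\) and does not meet \(x_N\) on \([s,\theta+h]\).

Make such a replacement wherever needed, keeping \(x_1,\dots,x_{N-1}\) disjoint. There are now finitely many meeting times, all in \((s,T)\). At each of them exactly two trajectories meet, and their derivatives exist and differ.

*Step 2: removing the meetings.* Let \([a,b]\) contain exactly one meeting time \(\tau\), with \(a<\tau<b\). We claim that for each \(\varepsilon'>0\) there is \(\rho>0\) with this property: from any points within \(\rho\) of the \(x_i(a)\) there issue disjoint trajectories ending within \(\varepsilon'\) of the \(x_i(b)\), in some order. The theorem follows by dividing \([s,T]\) into such intervals and choosing the tolerances from the last interval to the first.

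Relabel so that \(x_1\) and \(x_2\) meet, and let \(x_i\) follow \(f_i\). Put \(w=x_1'(\tau)-x_2'(\tau)\ne0\). For some \(\kappa>0\),
\[
|x_1(t)-x_2(t)|\ge\kappa|t-\tau|\quad\text{on }[a,b].\tag{3}
\]
Take \(\rho=\eta^2\) with \(\eta\) small. For \(i\ge3\) let the new trajectory \(\tilde x_i\) follow \(f_i\). Let the pair \((\tilde x_1,\tilde x_2)\) follow

- \((f_1,f_2)\) on \([a,\tau-\eta]\),
- \((f_1,f_1)\) on \([\tau-\eta,\tau+\eta]\),
- \((f_2,f_1)\) on \([\tau+\eta,b]\).

On the first interval \(\tilde x_i-x_i=O(\eta^2)\), so the pair does not meet, by (3). On the second it does not meet, by uniqueness, and \(\tilde x_2-\tilde x_1\) changes by \(O(\eta^2)\). Therefore
\[
(\tilde x_2-\tilde x_1)(\tau+\eta)=\eta w+o(\eta)=(x_1-x_2)(\tau+\eta)+o(\eta).
\]
On the third interval, \(\tilde x_2-x_1\) and \(\tilde x_1-x_2\) are \(O(\eta)\) by Gronwall's inequality, and so are their derivatives. There we obtain
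\[
|(\tilde x_2-\tilde x_1)(t)-(x_1-x_2)(t)|\le o(\eta)+C\eta(t-\tau)<\kappa(t-\tau).
\]
Again (3) excludes a meeting. Apart from the exchange of two labels, all trajectories have moved by \(O(\eta)\). So no other meeting is created, and the claim holds. \(\square\)

**Theorem 2.** *Let \(\varepsilon>0\).*

(a) *If \(C_0\) has no isolated points, there is a feedback \(f\) such that \(\Phi^f_{0,T}(C_0)\) is \(\varepsilon\)-dense in \(R(T)\).*

(b) *If \(C_0\) is a point and \(R(T)\) is not, then \(R(T)\) contains an \(\varepsilon\)-dense bi-Lipschitz arc.*

**Proof.** For (a), choose finitely many trajectories whose endpoints are \(\varepsilon/3\)-dense. Keeping their feedbacks, move their initial points slightly within \(C_0\) so that they become distinct. Then apply Theorem 1.

For (b), the set reachable at time \(T\) from the arc \(\gamma_s\) at time \(s\) is \(e^{L_0T}\Delta(s)\)-dense in \(R(T)\), by (F1) and (F2). Take \(s\) near \(t_0\) and apply (a) on \([s,T]\) with initial set \(\gamma_s\). \(\square\)

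To see what (b) excludes, consider a connected set made of finitely many disjoint continua (*islands*, possibly points) and finitely many arcs (*bridges*). Each bridge has its ends on islands and otherwise meets no island and no other bridge. These are the vertices and edges of a multigraph.

**Theorem 3.** *A finite connected multigraph with at least one edge arises in this way from some \(R(T)\), with \(C_0\) a point, if and only if it has an Euler trail.*

**Proof.** The bridges without their ends are open in \(R(T)\). By Theorem 2(b), some arc in \(R(T)\) meets all of them. Being injective, it crosses each bridge exactly once, except for those inside which it starts or stops. Between bridges it stays on one island. Completing the first and last bridges, and counting them once if they coincide, gives an Euler trail.

Conversely, represent the vertices by disjoint closed balls in \(\mathbb R^3\), and let \(O\) be the union of their interiors. Draw a smooth embedded arc with ends in \(O\) that visits the balls in the order of the trail and crosses their spheres transversally. Parametrize it on \([0,1]\) and extend its velocity to a smooth compactly supported field \(X\). Start at its first point and take \(F=[0,1]X(x)\) for \(t\le1\). Then \(R(1)\) is the arc.

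For \(t>1\) take \(F=d(x,\mathbb R^3\setminus O)\operatorname{cl}B\). Points outside \(O\) stay fixed, and the others remain in their balls. For large \(T\), the center of each ball is reached from every piece of the arc in that ball. So \(R(T)\) meets each ball in a continuum. \(\square\)

In particular, a disc with three disjoint segments protruding from it is not reachable from a point, in any dimension.

## 5. One-Dimensional Parts of the Reachable Set

Theorem 2 alone does not exclude a figure eight or a Sierpiński carpet. The next result does.

**Theorem 4.** *Suppose \(C_0\) is a point and \(R(T)\) is not. For a nonempty relatively open set \(V\subseteq R(T)\) the following are equivalent.*

(a) *Along no trajectory ending in \(V\) does \(r_1(T)\) contain a plane.*

(b) *\(\dim V\le1\).*

(c) *\(\mathcal H^2(V)=0\).*

(d) *Each point of \(V\) has a neighborhood in \(R(T)\) that is an arc, made of at most two bi-Lipschitz arcs.*

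*If these conditions hold for \(V=R(T)\), then \(R(T)\) is an arc or a simple closed curve, of finite length.*

The proof passes through the following condition.

\((*)\) Let feedbacks \(f_\theta\) depend affinely on a parameter \(\theta\) in a rectangle, and let \(x_\theta\) follow \(f_\theta\) from \(C_0\). If \(E(\theta)=x_\theta(T)\in V\) for all \(\theta\), then \(\operatorname{rank}DE\le1\) almost everywhere.

In such a family \(x_\theta(t)\) and \(f_\theta(t,x_\theta(t))\) are Lipschitzian in \(\theta\), uniformly in \(t\).

For the next two lemmas assume \((*)\) and fix \(s\in(t_0,t_1]\). A *flow arc at time \(t\)* is a map \(\Phi^f_{s,t}\gamma_s\), where \(f\) is any feedback. Flow arcs are bi-Lipschitz. We first show that a change of feedback can only slide such an arc along itself.

**Lemma 3.** *Let \(\alpha\) be a flow arc at time \(t'\), let \(t'\le t''\), and put \(\Psi_\lambda=\Phi^{f^\lambda}_{t',t''}\) for two feedbacks \(f,g\). Let \(I\subseteq[0,1]\) be a closed interval with interior \(I^\circ\ne\emptyset\). Suppose a single flow from \(t''\) to \(T\) maps all the sets \(\Psi_\lambda\alpha(I)\) into \(V\). Then*
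\[
\Psi_\lambda\alpha(I)\subseteq\Psi_\mu\alpha(I)\cup\{\Psi_\nu\alpha(\sigma)\mid\sigma\in\partial I,\ \nu\text{ between }\lambda\text{ and }\mu\}.\tag{4}
\]
*For each \(\mu\), the set \(\Psi_\lambda\alpha(I^\circ)\) meets \(\Psi_\mu\alpha(I^\circ)\) when \(\lambda\) is near \(\mu\).*

**Proof.** Concatenate the feedbacks defining \(\gamma_s(\sigma)\), then \(\alpha\), then \(\Psi_\nu\), and then the final flow. The result is affine in \((\sigma,\nu)\). By \((*)\), Lemma 1 applies to its endpoint map. Since the final flow is injective, (4) follows.

As \(\lambda\to\mu\), the last set in (4) shrinks to the two ends of \(\Psi_\mu\alpha(I)\), while the image of the midpoint of \(I\) stays away from them. This proves the second assertion. \(\square\)

Next we rule out branching. A branch point cannot slide, so it would have to persist backward to time \(s\).

**Lemma 4.** *Let \(\alpha,\beta\) be flow arcs at time \(T\), with \(\alpha(a)=\beta(b)\in V\), where \(0<a<1\) and \(0\le b\le1\). Then \(\beta(\sigma)\) lies on \(\alpha\) for all \(\sigma\) near \(b\).*

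**Proof.** Write \(\alpha_t=\Phi^f_{s,t}\gamma_s\) and \(\beta_t=\Phi^g_{s,t}\gamma_s\), with \(\alpha_T=\alpha\) and \(\beta_T=\beta\). Let
\[
\mathcal T=\{t\in[s,T]\mid\alpha_t(a)=\beta_t(b)\in\operatorname{cl}(\beta_t\setminus\alpha_t)\}.
\]
Clearly \(s\notin\mathcal T\). Suppose the lemma fails, so that \(T\in\mathcal T\), and let \(\tau=\inf\mathcal T\). By continuity, \(\alpha_\tau(a)=\beta_\tau(b)=:\xi\).

Choose closed intervals \(I,J\), neighborhoods of \(a,b\) in \([0,1]\), such that \(I\subset(0,1)\) and \(\Phi^f_{\tau,T}\) maps \(\alpha_\tau(I)\cup\beta_\tau(J)\) into \(V\). Choose \(U=B(\xi,2\rho)\) whose closure misses \(\alpha_\tau([0,1]\setminus I^\circ)\) and \(\beta_\tau(\partial J\setminus\{b\})\).

Take \(t''\in\mathcal T\) near \(\tau\). Take \(t'<\tau\) near \(\tau\) if \(\tau>s\), and \(t'=s\) otherwise. In both cases \(t'\notin\mathcal T\). Put \(\Psi_\lambda=\Phi^{f^\lambda}_{t',t''}\). If \(t',t''\) are close enough to \(\tau\), then Lemma 3 applies to \(\alpha_{t'}(I)\) and \(\beta_{t'}(J)\), and for all \(\lambda\):

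- \(U\) misses \(\Psi_\lambda\alpha_{t'}([0,1]\setminus I^\circ)\) and \(\Psi_\lambda\beta_{t'}(\partial J\setminus\{b\})\);
- \(\Psi_\lambda B(\xi,\rho)\subseteq U\), and \(q:=\beta_{t'}(b)\in B(\xi,\rho)\).

By (4), the set \(U\cap\Psi_\lambda\alpha_{t'}\) is independent of \(\lambda\), so it equals \(U\cap\alpha_{t''}\). Hence
\[
x\in\alpha_{t'}\iff\Psi_\lambda x\in\alpha_{t''}\qquad(x\in B(\xi,\rho),\ 0\le\lambda\le1).\tag{5}
\]

Since \(t''\in\mathcal T\), there are \(\sigma_j\to b\), all on one side of \(b\), with \(\beta_{t''}(\sigma_j)\notin\alpha_{t''}\). Put \(q_j=\beta_{t'}(\sigma_j)\). Taking \(\lambda=1\) in (5) shows that \(q\in\alpha_{t'}\), and that \(q_j\notin\alpha_{t'}\) for large \(j\). Using (5) again, we get
\[
Z:=\{\Psi_\lambda q\mid0\le\lambda\le1\}\subseteq\alpha_{t''},\qquad\Psi_\lambda q_j\in U\setminus\alpha_{t''}.
\]

Apply (4), with \(\mu=1\), to \(\beta_{t'}\) on the part of \(J\) that ends at \(b\) and contains the \(\sigma_j\). One end traces a subset of \(Z\), and the other stays outside \(U\). So \(\Psi_\lambda q_j\in\beta_{t''}\setminus\alpha_{t''}\). Letting \(j\to\infty\) gives
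\[
Z\subseteq\alpha_{t''}\cap\operatorname{cl}(\beta_{t''}\setminus\alpha_{t''}).
\]
The right side is a nowhere dense subset of the arc \(\beta_{t''}\). As \(Z\) is connected, it is a point. Therefore
\[
\Psi_0q=\Psi_1q=\beta_{t''}(b)=\alpha_{t''}(a)=\Psi_0\alpha_{t'}(a).
\]
So \(q=\alpha_{t'}(a)\), and \(t'\in\mathcal T\), a contradiction. \(\square\)

**Proof of Theorem 4.** Clearly (d) implies (c), which implies (b).

To see that (d) implies (a), suppose \(D_{R(T)}(\xi)\) contains a plane for some \(\xi\in V\). Given a small \(\eta>0\), for small \(h\) the set \(R(T)\cap B(\xi,2h)\) then contains at least \(c\eta^{-2}\) points at mutual distances at least \(\eta h\). Two bi-Lipschitz arcs contain at most \(C\eta^{-1}\) such points. This contradiction and (1) give (a).

*Condition (a) implies \((*)\).* Put \(v(t,\theta)=f_\theta(t,x_\theta(t))\). By the theorems of Rademacher and Fubini, almost every \(\theta\) is a point of differentiability of \(v(t,\cdot)\) for almost all \(t\). By dominated convergence, \(x_\theta(t)\) is differentiable at such a \(\theta\) for every \(t\), with derivative \(\int_0^tD_\theta v\). Since \((x_\theta(t),v(t,\theta))\in\operatorname{gph}F(t,\cdot)\) for all \(\theta\), each directional derivative solves the variational inclusion along \(x_\theta\). So the range of \(DE(\theta)\) lies in \(r_1(T)\).

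*Condition (b) implies \((*)\).* Suppose \(DE(\theta_0)\) has rank two at an interior point. Choose an affine map \(\Pi:\mathbb R^n\to\mathbb R^2\) with \(\Pi E(\theta)=\theta-\theta_0+o(|\theta-\theta_0|)\). By Brouwer's theorem, every continuous map uniformly close to \(\Pi\) on the image of \(E\) takes the value \(0\). This compact image therefore has dimension at least two, contrary to (b).

It remains to deduce (d) from \((*)\).

*Step 1: \(R(t)=\gamma_t\) for some \(t\in(t_0,t_1]\).* Take a trajectory ending in \(V\). Fix \(t>t_0\) so close to \(t_0\) that the flow of its feedback maps all of \(R(t)\) into \(V\). Through this homeomorphism, Lemmas 3 and 4 apply to all flow arcs at time \(t\), for every choice of \(s\in(t_0,t)\).

Let \(\xi,\xi'\in R(t)\) be reached by feedbacks \(f,g\) with constant \(L_0\). By (2), the open arcs
\[
A_\lambda=\Phi^{f^\lambda}_{s,t}\gamma_s((0,1))
\]
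are \(\frac13\)-Lipschitzian graphs over open intervals of \(\mathbb Re_s\). By Lemma 3 and the connectedness of \([0,1]\), there is a finite chain of them from \(A_0\) to \(A_1\) in which consecutive members meet.

The union of the chain is again such a graph. Indeed, suppose this holds for an initial part of the chain. On the intersection of its interval with that of the next member, the set where the two functions agree is nonempty and closed. It is open by Lemma 4, so it is the whole intersection.

The points \(\xi,\xi'\) lie within \(e^{L_0T}\Delta(s)\) of this graph. Let \(s\downarrow t_0\) along a sequence, independent of \(\xi,\xi'\), for which \(e_s\) has a limit \(e\). We find that \(R(t)\) is a \(\frac13\)-Lipschitzian graph over a subset of \(\mathbb Re\). Being compact and connected, it is an arc. Consecutive chords of this graph have positive inner product, so its diameter is attained only by its two ends. Hence \(\gamma_t\) joins these ends, and \(R(t)=\gamma_t\).

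From now on take this time as \(s\), and consider flow arcs at time \(T\). They cover \(R(T)\). Call a point *inner* if it equals \(\alpha(a)\) for some flow arc \(\alpha\) and some \(0<a<1\).

*Step 2: if \(\xi_j\to\xi\in V\) in \(R(T)\), then a subsequence lies on one flow arc \(\alpha\) through \(\xi\). If \(\xi\) is inner, any flow arc with \(\xi\) in its interior will do.*

Let \(\xi_j=z_j(T)\), where \(z_j\) follows \(g_j\) and \(z_j(s)=\gamma_s(b_j)\). Pass to a subsequence so that \(b_j\to b\) and \(z_j\) converges uniformly to a trajectory \(z\), which follows some \(g\). Choose all these feedbacks with constant \(L_0\). Put
\[
\beta=\Phi^g_{s,T}\gamma_s,\qquad\beta_j^\lambda=\Phi^{(1-\lambda)g+\lambda g_j}_{s,T}\gamma_s.
\]
If \(\xi\) is not inner, let \(\alpha=\beta\). Lemma 2(a) gives
\[
|\beta_j^\lambda(\sigma)-\xi|\le C(|\sigma-b|+\|z_j-z\|_\infty).
\]
Choose a small closed interval \(I\) that is a neighborhood of \(b\) in \([0,1]\). We have \(\beta(I)\subseteq\alpha\), by Lemma 4 in the inner case. For large \(j\), all sets \(\beta_j^\lambda(I)\) lie in \(V\) and contain no end of \(\alpha\) other than possibly \(\xi\). If \(\xi\) is an end of \(\alpha\), it is not inner. Thus \(\beta_j^\lambda(I^\circ)\) contains no end of \(\alpha\).

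By Lemma 4 and connectedness, \(\beta_j^\lambda(I^\circ)\) either lies on \(\alpha\) or misses it. The set of \(\lambda\) for which it lies on \(\alpha\) contains \(0\) and is closed. It is open by Lemma 3. So it contains \(1\), and \(\xi_j\in\alpha\).

*Step 3: conclusion.* By Step 2, a flow arc is a neighborhood in \(R(T)\) of each of its interior points that lie in \(V\). This proves (d) at inner points.

Let \(\xi\in V\) not be inner. Every flow arc through \(\xi\) ends there. Call a subarc of such an arc a *leg* if it ends at \(\xi\) and lies in \(V\). A leg \(\ell\) with both ends removed is an open subset \(\ell^\circ\) of \(R(T)\). If another leg \(\ell'\) is short enough to miss the far end of \(\ell\), then \(\ell\cap(\ell'\setminus\{\xi\})\) is open and closed in \(\ell'\setminus\{\xi\}\). So two legs either coincide near \(\xi\) or, after shortening, meet only at \(\xi\).

Suppose three legs meet pairwise only at \(\xi\). Theorem 2(a), on \([s,T]\) with initial set \(\gamma_s=R(s)\), gives a flow arc \(\alpha\) that meets all three open legs. For each of them consider a component of \(\alpha^{-1}(\ell^\circ)\). Either it contains \(0\) or \(1\), or its two ends map to the two ends of \(\ell\). In the latter case the end mapped to \(\xi\) is \(0\) or \(1\), since \(\xi\) is not inner. We obtain three disjoint nondegenerate subintervals of \([0,1]\), each with an end at \(0\) or \(1\). This is impossible.

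So, up to coincidence near \(\xi\), there are at most two legs. By Step 2 their union is a neighborhood of \(\xi\). This proves (d).

If \(V=R(T)\), then (d) makes \(R(T)\) a compact connected one-manifold, possibly with boundary, of finite length. \(\square\)

## 6. The Dimension of the Reachable Set

We now show that an endpoint map of rank two already allows any compact set to appear in \(R(T)\). As in [7], that set is obtained as the set of ends of a tree. Here the tree must be grown by flows with summable Lipschitz constants.

Let \(m\ge2\), \(x=(v,w)\in\mathbb R\times\mathbb R^m\), and \(T=2\). Consider the system
\[
v'=b(t)u,\qquad w'=G(t,v,w),\qquad|u|\le1.\tag{6}
\]

**Theorem 5.** *Let \(K\subset\mathbb R^m\) be nonempty and compact. There are an initial point and a system (6), with \(b\ge0\) and with \(b\), \(G\), and \(D_xG\) bounded and continuous, such that:*

(a) *\([-1,1]\times K\subseteq R(T)\subseteq\mathbb R\times(K\cup\Gamma)\), where \(\Gamma\) is a countable union of smooth curves;*

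(b) *the derivative of \(u\mapsto x(T)\) has rank at most two at every admissible control.*

The next lemma extends the tip of a ray along a prescribed curve. Write \(w=(w_1,\hat w)\in\mathbb R\times\mathbb R^{m-1}\), \(e=(1,0)\), and \(\Sigma=(-\infty,0]e\).

**Lemma 5.** *Let \(0<\delta<1\), \(0<\Lambda\le\delta/8\), and \(\rho=\delta\Lambda/8\). For each \(a\in\mathbb R^m\) with \(|a-\frac34\delta e|\le\delta^2/8\) there are a smooth curve \(\Gamma_a\supset\Sigma\) and a smooth map \(\psi_a:\mathbb R^{1+m}\to\mathbb R^m\), with compact support in \(B\), such that:*

(i) *\(|\psi_a|,|D\psi_a|\le c_1\delta\), where \(c_1\) depends only on \(m\);*

(ii) *\(\psi_a(0)=a\), and \(w+\psi_a(v,w)\in\Gamma_a\) whenever \(w\in\Sigma\);*

(iii) *\(\Gamma_a\cap B(a,\rho)\subseteq a+\Sigma\), and \(\Gamma_a\) misses \(B(a',\rho)\) if \(a'\ne a\) is another such point with \(a'-a\in\Lambda\mathbb Z^m\).*

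**Proof.** Note that \(5\delta/8\le a_1\le7\delta/8\). Fix a unit vector \(\nu\in\mathbb R^{m-1}\). Choose a smooth \(h:\mathbb R\to\mathbb R^{m-1}\) such that
\[
h=0\text{ on }(-\infty,0],\qquad h=\hat a+\rho\nu\text{ on }[\tfrac\delta2,a_1-\tfrac\Lambda2],\qquad h=\hat a\text{ on }[a_1-\tfrac\Lambda4,\infty).
\]
Both transitions have average slope at most \(\delta/2\). So we can arrange that \(|h'|\le\delta\), and that \(|h-\hat a|\le\rho\) on \([\delta/2,\infty)\).

Fix smooth functions \(\chi_1,\chi_2:\mathbb R^{1+m}\to[0,1]\) with compact support in \(B\), such that \(\chi_1(0)=1\) and \(\chi_2=1\) on the support of \(\chi_1\). Set
\[
\Gamma_a=\{(\tau,h(\tau))\mid\tau\le a_1\},\qquad\psi_a=\big(a_1\chi_1,\ \chi_2\,h(w_1+a_1\chi_1)\big).
\]
Then (i), (ii), and the first part of (iii) follow directly.

Suppose a point \((\tau,h(\tau))\) of \(\Gamma_a\) lies in \(B(a',\rho)\). Then \(\tau>\delta/2\), so \(|\hat a'-\hat a|<2\rho<\Lambda\), and \(\hat a'=\hat a\). Since \(a_1'<a_1+\rho\) and \(a'\ne a\), we have \(a_1'\le a_1-\Lambda\). Thus \(\tau<a_1-\Lambda/2\) and \(|h(\tau)-\hat a'|=\rho\), a contradiction. \(\square\)

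**Proof of Theorem 5.** *Step 1: the scales.* Choose \(\delta_0\in(0,1)\) with \(c_1\delta_0\le\frac12\), and put
\[
\delta_j=4^{-j}\delta_0,\qquad M_j=\left\lceil\frac{128\sqrt m}{\delta_j\delta_{j+1}^2}\right\rceil,\qquad P_j=\{w\mid|w-\tfrac34\delta_je|\le\delta_j^2/16\}.
\]
Since \(M_j\) grows geometrically, there is \(A\ge8/\delta_0\) with \(M_{j+1}^m\le A^{j+1}\) for all \(j\ge0\). Let \(\Lambda_j=A^{-j-m-1}\le\delta_j/8\) and \(\rho_j=\delta_j\Lambda_j/8\).

Choose \(w^0\) and \(\ell_0>0\) with \(K\subseteq w^0+\ell_0P_0\). Define
\[
\ell_{j+1}=\rho_j\ell_j,\qquad\sigma_{j+1}=\sigma_j/(4M_j^m).
\]
Take \(\sigma_0\) so large that the inequality
\[
\ell_j\le\sigma_{j+1}\Lambda_j^m\tag{7}
\]
holds for \(j=0\). It then holds for all \(j\), because
\[
\frac{\ell_{j+1}}{\sigma_{j+2}}=4\rho_jM_{j+1}^m\frac{\ell_j}{\sigma_{j+1}}\le\Lambda_jA^{j+1}\Lambda_j^m=\Lambda_{j+1}^m.
\]

*Step 2: the tree.* We construct diffeomorphisms \(\Psi_j(v,w)=(v,w+\phi_j(v,w))\) and sets
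\[
S_0=[-\sigma_0,\sigma_0]\times\{w^0\},\qquad S_{j+1}=\Psi_j(S_j)+\big([-\sigma_{j+1},\sigma_{j+1}]\times\{0\}\big).
\]
At level \(j\) there are finitely many *tips* \((v_*,w_*)\). Each has a window \(W=[v_*-\sigma_j,v_*+\sigma_j]\) and a cylinder \(W\times B(w_*,\ell_j)\). We require:

(T1) The cylinders are pairwise disjoint.

(T2) The set \(S_j\) contains \(W\times\{w_*\}\), and its points in the cylinder satisfy \(w\in w_*+\Sigma\).

(T3) The balls \(w_*+\ell_jP_j\) cover \(K\), and each of them meets \(K\).

At level \(0\) the single tip \((0,w^0)\) has these properties.

Given a tip at level \(j\), select those \(a\in(\Lambda_j/M_j)\mathbb Z^m\) for which \(w_*+\ell_j(a+\rho_jP_{j+1})\) meets \(K\cap(w_*+\ell_jP_j)\). By the choice of \(M_j\), the selected balls cover this part of \(K\). Each selected \(a\) is within \(\rho_j\le\delta_j^2/64\) of \(P_j\), so Lemma 5 applies to it with \(\delta_j\) and \(\Lambda_j\).

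Modulo \(\Lambda_j\mathbb Z^m\), the selected points form at most \(M_j^m\) classes, each with at most \(\Lambda_j^{-m}\) members. Divide \(W\) into \(M_j^m\) blocks of length \(8\sigma_{j+1}\), and give each class its own block. By (7), the middle quarter of that block contains disjoint intervals \((v_a-\ell_j,v_a+\ell_j)\), one for each member \(a\). Define
\[
\phi_j(v,w)=\sum\ell_j\,\psi_a\Big(\frac{v-v_a}{\ell_j},\frac{w-w_*}{\ell_j}\Big),
\]
where the sum runs over all tips and their selected points. The terms are supported in disjoint balls inside the cylinders, and \(|D\phi_j|\le c_1\delta_j\le\frac12\). So \(\Psi_j\) is a diffeomorphism that maps each cylinder onto itself.

The new tips are the points \(\Psi_j(v_a,w_*)=(v_a,w_*+\ell_ja)\). They satisfy (T3) and the first part of (T2). Their cylinders lie in the cylinder of the parent tip. Those from different classes lie over the interiors of different blocks, and those from one class are disjoint because \(2\rho_j<\Lambda_j\). This gives (T1).

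Let \((v,w)\in S_{j+1}\) lie in the new cylinder belonging to \(a\). Then \((\tilde v,w)\in\Psi_j(S_j)\) for some \(\tilde v\) with \(|\tilde v-v_a|\le2\sigma_{j+1}\). So \(\tilde v\) is in the block of \(a\), and \((\tilde v,w)\) is in the parent cylinder. By (T2) at level \(j\) and Lemma 5(ii), we have \(w\in w_*+\ell_j\Gamma_{a'}\) for some \(a'\) in the class of \(a\). Lemma 5(iii) gives \(a'=a\) and \(w\in w_*+\ell_ja+\Sigma\). This completes the induction.

*Step 3: the dynamics.* Start at \((0,w^0)\). Stage \(j\) occupies the time interval \([1-2^{-j},1-2^{-j-1}]\). On its first half let \(G=0\), and let \(b\) be a smooth bump with integral \(\sigma_j\). On its second half let \(b=0\), and let \(G\) generate the isotopy
\[
(v,w)\mapsto(v,w+\tau(t)\phi_j(v,w)),
\]
where \(\tau\) rises smoothly from \(0\) to \(1\) and is constant near both ends. The reachable set in the middle of stage \(j\) is then \(S_j\).

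Both \(\sigma_j\) and \(\|\phi_j\|_{C^1}\) are \(O(4^{-j})\). So \(b\), \(G\), and \(D_xG\) can be taken to be \(O(2^{-j})\) during stage \(j\). On \([1,2]\) let \(G=0\), and let \(b\) be a bump with integral \(1+\sum\sigma_j\). The data then have the stated regularity.

Let \(\Gamma\) be the union of all the curves \(w_*+\ell_j\Gamma_a\). If \(w\) changes during stage \(j\), then at the end of that stage it lies on one of these curves and within \(2\ell_j\) of \(K\). So \(w(T)\in K\) if \(w\) changes during infinitely many stages, and \(w(T)\in\Gamma\) otherwise.

Conversely, each point of \(K\) is within \(\ell_j\) of the \(w\)-component of a tip in \(S_j\). The later motion of \(w\) tends to zero as \(j\to\infty\), and on \([1,2]\) we can steer \(v\) to any point of \([-1,1]\). Since \(R(T)\) is closed, (a) follows.

Finally, let \(t\) be the end of a stage. The \(C^1\) map \(u\mapsto w(t)\) sends the unit ball of \(L^\infty\) into finitely many smooth curves. Its rank is therefore at most one on the open ball, and by continuity on the closed ball. Its derivative is given by the linearized equation, so it is continuous in \(t\). Hence \(u\mapsto w(1)=w(T)\) also has rank at most one. This proves (b). \(\square\)

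**Theorem 6.** *Fix \(n\ge1\). As \(F\) ranges over the multifunctions on \(\mathbb R^n\) satisfying (H1) and (H2), with \(C_0\) a point, the pairs \((\dim R(T),\dim_HR(T))\) that occur are exactly*
\[
(0,0),\qquad(1,1),\qquad(j,d)\quad\text{with }j\in\mathbb N,\ d\in\mathbb R,\ 2\le j\le d\le n.
\]

**Proof.** Theorem 4 and the inequality \(\dim\le\dim_H\) exclude all other pairs. Constant multifunctions give a point, a segment, and (if \(n\ge2\)) a square. This settles \(n\le2\).

For \(n\ge3\), let \(K\subset\mathbb R^{n-1}\) be the union of a \((j-1)\)-cube and a Cantor set of Hausdorff dimension \(d-1\). Both \([-1,1]\times K\) and \(\mathbb R\times(K\cup\Gamma)\) have topological dimension \(j\) and Hausdorff dimension \(d\). By Theorem 5(a), so does \(R(T)\). \(\square\)

## 7. Application to the Constraint Qualification

Let \(C_0\) be a point and \(H(t,x,p)=\max\{\langle p,v\rangle\mid v\in F(t,x)\}\). In [12] the Clarke normal cone \(N_{R(T)}\) is estimated by means of the set
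\[
Q(x)=\{p(T)\mid(-p',x')\in\partial H(t,x,p)\text{ a.e.}\}.
\]
The finite-dimensional condition \(N_{R(T)}(x(T))\cap(-N_{C_1}(x(T)))=\{0\}\) is then replaced by
\[
(CQ)\qquad\overline{\operatorname{co}}\,Q(x)\cap(-N_{C_1}(x(T)))=\{0\}.
\]
Our last result shows how much this replacement can lose.

**Theorem 7.** (a) *For each \(n\ge3\) there is a system (6) in \(\mathbb R^n\), with the regularity of Theorem 5, whose reachable set from a point has nonempty interior, while along every trajectory \(r_1(T)\) lies in a plane and \(Q(x)\) contains a subspace of dimension \(n-2\).*

(b) *Let \(n=2\), let (H1) and (H2) hold, and let \(C_0\) be a point. The endpoints of trajectories with \(r_1(T)=\mathbb R^2\) include a dense subset of the interior of \(R(T)\).*

**Proof.** Part (b) follows by applying Theorem 4 to the open discs contained in \(R(T)\).

For (a), take \(K\) to be a cube in Theorem 5, and write \(f_0=(0,G)\). Fix an admissible control with trajectory \(x\). Let \(Y\) be the range of the derivative of the endpoint map, so that \(\dim Y\le2\). Given \(p(T)\in Y^\perp\), solve \(-p'=D_xf_0(t,x)^{\mathsf T}p\). Then \(\int bp_1\,\delta u\,dt=0\) for every \(\delta u\in L^\infty\), so \(bp_1\equiv0\). Since
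\[
H(t,x,p)=b(t)|p_1|+\langle p,f_0(t,x)\rangle,
\]
the Hamiltonian inclusion holds. Thus \(Y^\perp\subseteq Q(x)\).

If \(y\) solves the variational inclusion, then \(y'-D_xf_0\,y\) is parallel to the \(v\)-axis and vanishes where \(b=0\). So \(\langle p,y\rangle\) is constant, and it equals \(0\) at \(t=0\). Hence \(r_1(T)\subseteq Y\). \(\square\)

In part (a), let \(C_1=\{\xi\}\) with \(\xi\) interior to \(R(T)\). The finite-dimensional condition holds because \(N_{R(T)}(\xi)=\{0\}\), yet (CQ) fails along every trajectory that reaches \(\xi\).

This may be compared with the smooth sub-Riemannian example of Lerario, Rizzi, and Tiberio [8], in which every point is reached by some singular control. In Theorem 7 every admissible control is singular, with rank at most two, and Theorem 4 shows that two cannot be replaced by one. Our data are less regular, since we have no integrable bound on their second derivatives. We do not know whether Theorem 5 remains true for \(C^\infty\) data.
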